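\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\dd}{\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Law of Reconstruction for Robust Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of robustness of Bubeck and Sellke says that a Lipschitz model needs about $nd$ parameters to fit $n$ noisy labels in dimension $d$, which is as many as it takes to store the inputs. We show that such a model does hold a lossy copy of its inputs, and that the copy can be read by querying the model. For Gaussian data we determine exactly how much is exposed. Suppose an attacker has a noisy version of a training point. We give an attack that brings the reconstruction error down to an explicit function of the robustness margin and the noise level. It works against every model, of any size, and its number of gradient queries does not depend on the dimension. The same error is reached in polynomial time against classifiers that return only a label. Conversely, some interpolating models allow no smaller error even to an unbounded attacker who sees the entire model. The law has a sharp threshold below which nothing need leak, and at maximal margin it forces nearly exact recovery from an arbitrarily faint copy. For all mixtures of isoperimetric distributions we prove a coarser version, which implies the law of robustness.
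\end{abstract}

\section{Introduction}

A list of $n$ labels can be memorized with about $n$ parameters. Bubeck and Sellke \cite{BS21} proved that memorizing it \emph{robustly}, on $d$-dimensional inputs, takes about $nd$. Their matching construction places a bump on each training input, and so contains the training set in plain view. Their lower bound is a union bound, and it does not say whether other robust models must resemble this one. Are the extra parameters a copy of the data? If so, can the copy be extracted, or could a careful learner scramble it?

These questions matter most for large models, about which a lower bound on size says nothing. Robust networks have been observed to be easier to invert than ordinary ones \cite{Mej19,TSB26}. In random features models, the training set becomes identifiable once the number of parameters is well above the same value $nd$, which led Iurada, Bombari, Tommasi and Mondelli to suggest an inherent connection between robustness and reconstruction \cite{IBTM25}. We prove that there is such a connection, for every architecture and training method, and for Gaussian data we find its exact form.

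Let $\gamma=\mathcal N(0,I_d/d)$, so that a typical input has norm close to $1$. The \emph{margin} of a point $x$ under a nonconstant Lipschitz function $f$ is
\[
 \frac{|f(x)-\E^\gamma[f]|}{\mathrm{Lip}(f)} .
\]
A fresh point has margin $O(d^{-1/2})$, and no point of norm $1$ has margin above $\sqrt2$. A \emph{hint of strength $\lambda$} for $x$ is a noisy copy $z=\sqrt\lambda\,x+g$, where $g\sim\gamma$ is independent of everything else. If $x\sim\gamma$ was not used in training, then the least mean squared error with which it can be estimated from the hint and the model is $1/(1+\lambda)$. For $\rho\in(0,\sqrt2)$ and $\lambda>0$ define
\begin{equation}\label{eq:law}
 \D(\rho,\lambda)=\min\left\{\frac1{1+\lambda},\ \frac{\sqrt{r^4+4r^2/\lambda}-r^2}{2}\right\},
 \qquad r=1-\frac{\rho^2}{2}.
\end{equation}

\begin{theorem}[Informal version of Theorems \ref{thm:grad}--\ref{thm:opt}]\label{thm:inf}
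Fix $\rho,\lambda,\epsilon$ and let $d$ be large.
\begin{enumerate}
\item For every Lipschitz $f$, any point of margin at least $\rho$ can be reconstructed with mean squared error $\D(\rho,\lambda)+\epsilon$ from a hint of strength $\lambda$ and $O(\epsilon^{-2})$ evaluations of $\nabla f$.
\item The same error is attained in polynomial time from label queries to any classifier that is constant within distance $\rho$ of the point, provided the other labels have Gaussian measure $\Omega(1)$.
\item There are interpolating models of margin $\rho$ against which no attack attains error $\D(\rho,\lambda)-\epsilon$, even given the whole model, all other training points, and unlimited time.
\item For any mixture of isoperimetric distributions, an $O(1)$-Lipschitz model that fits below the noise level lets one beat the Bayes optimal denoiser on the training set by $\Omega(1)$, at some hint strength.
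\end{enumerate}
\end{theorem}

\begin{remark}
Smooth overfitting always produces points of large margin. If an $L$-Lipschitz $f$ interpolates $\pm1$ labels, then every point in one of the two classes has margin at least $1/L$. More generally, let $f$ and the labels take values in $[-1,1]$, and suppose as in \cite{BS21} that the training error is at most $\sigma^2-\epsilon$, where $\sigma^2=\E[\mathrm{Var}[y|x]]$. With high probability the labels have empirical variance at least $\sigma^2-\epsilon/2$. The root mean square of $f(x_i)-\E^\gamma[f]$ is then at least $\sqrt{\sigma^2-\epsilon/2}-\sqrt{\sigma^2-\epsilon}\ge\epsilon/(4\sigma)$. Hence a fraction $\epsilon^2/(100\sigma^2)$ of the training points have margin at least $\epsilon/(8\sigma L)$.
\end{remark}

\begin{remark}
Formula \eqref{eq:law} has three regimes.
\begin{itemize}
\item We have $\D<1/(1+\lambda)$ exactly when $r^2<\lambda/(1+\lambda)$. This says that the hint, rescaled to norm $1$, lies within distance $\rho$ of $x$. Below this threshold a model need not help the attacker at all. In particular, robustness does not force reconstruction from the model alone.
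\item As $\lambda\to\infty$ we have $1/\D-(1+\lambda)\to r^{-2}-1$. To a well informed attacker, the model is worth a second independent hint of strength $r^{-2}-1\geq\rho^2$.
\item We always have $\D\le r/\sqrt\lambda$, which vanishes as $\rho\to\sqrt2$. For labels in $\{0,1\}$ the least possible Lipschitz constant is about $1/\sqrt2$. A model that nearly attains it, and predicts $0$ on fresh inputs, returns each point labeled $1$ almost exactly from a faint hint.
\end{itemize}
\end{remark}

\subsection{Possible implications for real data}

Theorem \ref{thm:inf} concerns the function that a model computes. Keeping the weights secret, encrypting or obfuscating them, and withholding confidence scores therefore cannot push the error above $\D(\rho,\lambda)$. Adding parameters cannot either. In the worst case over models, an efficient attacker who sees only labels has the same guarantee as an unbounded one who sees everything. To do better, a learner has to give up some margin on the points it memorizes.

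The effect is large when the margin is comparable to the norm of the data. With $\rho=1$ and $\lambda=1$ the error falls from $0.50$ to $0.39$, and with $\rho=1.4$ and $\lambda=0.1$ it falls from $0.91$ to $0.06$. At the much smaller radii typical of adversarial training, the forced leakage is slight and needs an accurate hint. This suggests that much of the leakage seen in experiments could in principle be removed without losing robustness, and that the room for doing so shrinks as models become more robust.

This reading is speculative, because the results have several limits. The exact formula is proved only for Gaussian data and the Euclidean norm. It is exact as a function of the margin, which for $\pm1$ labels leaves a factor of two in the Lipschitz constant. Among the general distributions of part 4, we obtain an efficient attack only for strongly log-concave ones. Finally, the optimal models of part 3 take exponential time to evaluate.

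\subsection{Related work}

The law of robustness was conjectured for two-layer networks in \cite{BLN21} and proved for smoothly parametrized classes in \cite{BS21}. It has since been extended to other distributions \cite{WHZ22,Pet26}, to discontinuous classifiers \cite{vB26}, and to two-layer networks with unbounded weights \cite{Shm26}. A version involving mutual information appears in \cite{KLS24}. All of these bound some measure of the size of the model.

That accuracy can force reconstruction goes back to Dinur and Nissim \cite{DN03}, for answers to linear queries. In learning, Brown, Bun, Feldman, Smith and Talwar \cite{BBFST21} built tasks on which every accurate model has mutual information $\Omega(nd)$ with its sample. Such a bound does not provide an efficient way to extract the information. Attias et al.\ \cite{ADHLR24} showed that accurate learners for certain convex problems allow membership inference, and Levi and Dagan \cite{LD26} turned such tests into reconstruction for hard distributions of polynomial support. The closest work to ours is \cite{IBTM25}, which proves identifiability for random features. It needs no hint, but it uses the structure of that model. Experimental attacks on trained networks include \cite{HVYSI22,BCH22}. We do not know of an earlier reconstruction guarantee that holds for all robust interpolators.

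Our proofs borrow several ideas. Revealing a point gradually through a Gaussian channel is Eldan's stochastic localization \cite{Eld13}, and its innovations are used to couple a measure to a Gaussian in \cite{Leh13,EMZ20}. Those couplings need the posterior distribution, which our attacker does not have. We replace it by a small subspace built from the answers of the model, somewhat as Hardt and Woodruff \cite{HW13} accumulate directions to attack linear sketches. The comparison in Lemma \ref{lem:geo} is a pathwise analogue of the single crossing property of \cite{GWSV11}. Steering a point into a set by estimating conditional probabilities, as in Section \ref{sec:label}, is the method of computational concentration of measure \cite{EMM20}. There the starting point is typical, whereas ours lies in an exponentially rare event. Section \ref{sec:iso} combines Verd\'u's mismatched estimation identity \cite{Ver10} with the duality of Bobkov and G\"otze \cite{BG99}. The decoys in Appendix \ref{sec:opt} follow the fuzzy vault of \cite{JS06} (see also \cite{DS05}), and their analysis reflects the known behavior of random codes above capacity \cite{MGS10}.

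\subsection{Gaussian hints}

Call $x\in\R^d$ \emph{admissible} if $\|x\|\le1+d^{-1/4}$. A sample from $\gamma$ is admissible with probability at least $1-e^{-\sqrt d/2}$. In Sections \ref{sec:grad} and \ref{sec:label} the model and the admissible point $x$ are fixed and arbitrary, and expectations are over the hint and the randomness of the attack. The results therefore apply however the model was obtained from $x$. The notations $O(\cdot)$ and $o(1)$ refer to $d\to\infty$ with all other numerical parameters fixed, and are uniform in $x$ and in the model. Arithmetic operations and Gaussian samples have unit cost.

We rely on the standard fact that one hint can be divided into many weaker independent ones.

\begin{proposition}\label{prop:split}
Given $z=u+g$ with $g\sim\gamma$ and $u$ unknown, and an integer $N$, one can generate independent vectors $\xi_1,\dots,\xi_N$ of law $\mathcal N(u/\sqrt N,I_d/d)$ such that $\sum_j\xi_j=\sqrt N z$.
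\end{proposition}

\begin{proof}
Draw fresh $g_1,\dots,g_N\sim\gamma$ with average $\bar g$, and put $\xi_j=z/\sqrt N+g_j-\bar g$. These are jointly Gaussian with the stated means and sum. The covariance of $\xi_i$ and $\xi_j$ is $(\frac1N+\mathbf 1_{i=j}-\frac1N)I_d/d$.
\end{proof}

\section{A subspace approach to the law of reconstruction}\label{sec:grad}

The attacker maintains a subspace $V$ of bounded dimension, and its final estimate will be the projection of $x$ onto $V$. It divides the hint into many faint copies and reads them one at a time. From each copy it removes the part lying in $V$. What remains is Gaussian noise plus a small multiple of the residual $e$, the part of $x$ that is still unknown. These remainders are summed, with suitable weights, into a point $G$.

Two facts about $G$ pull in opposite directions. If the residual stays large, then the small multiples of $e$ add up, and $G$ lands within distance $\rho$ of $x$, where $f$ takes an atypical value. On the other hand, $f$ can tell $G$ from a Gaussian only if its gradients along the way correlate with $e$. The attacker adds those gradients to $V$, and by Bessel's inequality they can correlate with the residual in only a few rounds. So $f(G)$ is typical, and the residual must have become small. With the right weights this argument loses nothing.

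\begin{theorem}\label{thm:grad}
Let $\rho\in(0,\sqrt2)$, $\lambda>0$, $r=1-\rho^2/2$, and let $K\ge2\lambda/r^2$ be an integer. There is an algorithm making at most $K$ gradient queries with the following property. For every $L>0$, every $L$-Lipschitz $f:\R^d\to\R$, and every admissible $x$ with $|f(x)-\E^\gamma[f]|\ge\rho L$, given a hint of strength $\lambda$ for $x$ it returns $\hat x$ such that
\[
 \E\|\hat x-x\|^2\le\D(\rho,\lambda)+\frac7r\sqrt{\frac\lambda K}+o(1).
\]
\end{theorem}

The query points will have densities, so $f$ is almost surely differentiable at each of them.

We first choose the weights. Let $D_*$ be the positive root of $D(D+r^2)=r^2/\lambda$, which is the second term in \eqref{eq:law}. Put $s=D_*+r^2$ and $\Theta(t)=s/(1+st)$. Then $1/D_*-1/s=\lambda$ and $\Theta'=-\Theta^2$, so
\begin{equation}\label{eq:Theta}
 \Theta(\lambda)=D_*,\qquad\int_0^\lambda\Theta(t)^2\,\dd t=s-D_*=r^2 .
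\end{equation}
If $s\ge1$ then $\D=1/(1+\lambda)$, and the estimate $\sqrt\lambda z/(1+\lambda)$ has error at most $\D+o(1)$ without any query. In this section and the next we therefore assume $s<1$, so that $\D=D_*$. Set
\[
 \delta=\frac{\lambda}{K+1}\le\frac{r^2}2,\qquad
 \theta_k=\Theta((k-1)\delta),\qquad
 r_K^2=\delta\sum_{k=1}^K\theta_k^2,\qquad
 \phi_k=\frac{\sqrt\delta\,\theta_k}{r_K}.
\]
Thus $\sum_{k\le K}\phi_k^2=1$ and $\theta_{k+1}=\theta_k/(1+\delta\theta_k)$. Since $\Theta$ is decreasing and at most $1$, \eqref{eq:Theta} gives $r_K^2\ge r^2-\delta$, and
\begin{equation}\label{eq:weights}
 \theta_{K+1}\le D_*+\delta,\qquad
 r_K\ge r-\frac\delta r\ge\frac r2,\qquad
 \sqrt\delta\sum_{k=1}^K\phi_k\ \ge\ \sqrt\delta\sum_{k=1}^K\phi_k\theta_k=r_K .
\end{equation}

\paragraph{The attack.} Use Proposition \ref{prop:split} to divide the hint into independent hints $\xi_1,\dots,\xi_{K+1}$ of strength $\delta$. Let $V_1=\{0\}$, and write $P_k$ for the orthogonal projection onto $V_k$. For $k=1,\dots,K$:
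\begin{enumerate}
\item Draw a fresh $g_k'\sim\gamma$ and set $w_k=(I-P_k)\xi_k+P_kg_k'$.
\item Compute a \emph{probe} $v_k\in\R^d$ from $w_k$, the earlier rounds, fresh randomness, and queries to the model.
\item Set $V_{k+1}=V_k+\mathrm{span}(w_k,v_k)$.
\end{enumerate}
Return $\hat x=P_{K+1}\xi_{K+1}/\sqrt\delta$.

\medskip
The probe depends on the kind of access to the model, and is specified later. For the analysis, write
\[
 e_k=(I-P_k)x,\qquad D_k=\|e_k\|^2,\qquad G_k=\sum_{j<k}\phi_jw_j,\qquad G=G_{K+1}.
\]
Let $\mathcal H_k$ be the history before round $k$, which does not include the unread hints $\xi_k,\dots,\xi_{K+1}$. By construction,
\begin{equation}\label{eq:innov}
 w_k=\sqrt\delta\,e_k+g_k,\qquad\text{where $g_k\sim\gamma$ is independent of $\mathcal H_k$.}
\end{equation}
The first lemma says that the attack can fail only by bringing $G$ close to $x$.

\begin{lemma}\label{lem:geo}
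For any choice of probes, $\|G\|\le2$ with probability $1-o(1)$, and
\[
 \E\|\hat x-x\|^2\le D_*+\frac3r\,\E\big(\rho-\|G-x\|\big)_++\frac{4\delta}{r^2}+o(1).
\]
\end{lemma}

\begin{proof}
The hint $\xi_{K+1}$ is independent of $V_{K+1}$, which has dimension at most $2K$. Hence
\[
 \E\|\hat x-x\|^2\le\E D_{K+1}+\frac{2K}{d\delta},
\]
and it is enough to bound $D_{K+1}$.

Consider the event that, for every $k\le K$, we have $|\|g_k\|^2-1|\le d^{-1/4}$ and $|\ip{g_k}{u}|\le d^{-1/4}\|u\|$ for all $u\in\{x,e_k,w_1,\dots,w_{k-1}\}$. These vectors $u$ are determined by $\mathcal H_k$, so the event has probability $1-o(1)$ by Chebyshev's inequality. As $D_{K+1}\le\|x\|^2$ always holds, we may restrict to this event. There, by \eqref{eq:innov} and because $e_k\perp w_j$ for $j<k$,
\[
 \|w_k\|^2=1+\delta D_k+o(1),\quad
 \ip{w_k}{e_k}=\sqrt\delta D_k+o(1),\quad
 \ip{w_k}{x}=\sqrt\delta D_k+o(1),\quad
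 \ip{w_k}{w_j}=o(1).
\]
In particular $\|G\|^2\le1+\delta+o(1)$, which proves the first claim.

Since $V_{k+1}$ contains $V_k$ and $w_k$,
\[
 D_{k+1}\le D_k-\frac{\ip{w_k}{e_k}^2}{\|w_k\|^2}=\frac{D_k}{1+\delta D_k}+o(1).
\]
The map $D\mapsto D/(1+\delta D)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and it sends $\theta_k$ to $\theta_{k+1}$. Therefore $(D_{k+1}-\theta_{k+1})_+\le(D_k-\theta_k)_++o(1)$. Putting $\Delta=\min_{k\le K}(D_k-\theta_k)_+$, we obtain
\begin{equation}\label{eq:excess}
 D_{K+1}\le\theta_{K+1}+\Delta+o(1)\le D_*+\delta+\Delta+o(1).
\end{equation}
If $\Delta=0$ we are done. Otherwise $D_k\ge\theta_k+\Delta$ for all $k\le K$, and \eqref{eq:weights} gives
\[
 \ip Gx=\sqrt\delta\sum_k\phi_kD_k+o(1)\ge r_K(1+\Delta)-o(1)\ge r-\frac\delta r+\frac{r\Delta}2-o(1).
\]
As $2-2r=\rho^2$, it follows that $\|G-x\|^2\le\rho^2+3\delta/r-r\Delta+o(1)$. Using $\rho^2-t^2\le2\rho(\rho-t)$ and $2\rho<3$,
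\[
 \Delta\le\frac3r\big(\rho-\|G-x\|\big)_++\frac{3\delta}{r^2}+o(1).
\]
Substituting this into \eqref{eq:excess} completes the proof.
\end{proof}

The second lemma limits the total correlation between the residual and the directions added to the subspace. It is deterministic.

\begin{lemma}\label{lem:bessel}
If $u_k\in V_{k+1}$ for each $k\le K$, then $\big|\sum_k\ip{u_k}{e_k}\big|\le\|x\|\big(\sum_k\|u_k\|^2\big)^{1/2}$.
\end{lemma}

\begin{proof}
We have $u_k\perp e_{k+1}$, so $\ip{u_k}{e_k}=\ip{u_k}{(P_{k+1}-P_k)x}$. The operators $P_{k+1}-P_k$ project onto mutually orthogonal subspaces, so $\sum_k\|(P_{k+1}-P_k)x\|^2\le\|x\|^2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Let $\sigma_k^2=\sum_{j=k}^K\phi_j^2$, so that $\sigma_1=1$ and $\sigma_{K+1}=0$. In round $k$, draw $t_k$ uniformly from $[0,1]$ and a fresh $g_k''\sim\gamma$, and use the probe
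\[
 v_k=\nabla f(q_k),\qquad q_k=G_k+t_k\phi_kw_k+\sqrt{\sigma_k^2-t_k^2\phi_k^2}\;g_k''.
\]
By \eqref{eq:innov}, given $\mathcal H_k$ and $t_k$ the point $q_k$ has law $\mathcal N(G_k+t_k\phi_k\sqrt\delta\,e_k,\ \sigma_k^2I_d/d)$.

Put $F=|f-\E^\gamma[f]|/L$. This function is $1$-Lipschitz, and $\nabla F$ is almost everywhere a multiple of $\nabla f$. Hence $\nabla F(q_k)\in V_{k+1}$ almost surely. Let $F_k(u)=\E F(u+\sigma_kg)$ with $g\sim\gamma$. By \eqref{eq:innov} again,
\begin{align*}
 \E[F_{k+1}(G_{k+1})\mid\mathcal H_k]-F_k(G_k)
 &=F_k(G_k+\phi_k\sqrt\delta\,e_k)-F_k(G_k)\\
 &=\phi_k\sqrt\delta\int_0^1\ip{\nabla F_k(G_k+t\phi_k\sqrt\delta\,e_k)}{e_k}\,\dd t\\
 &=\sqrt\delta\;\E\big[\ip{\phi_k\nabla F(q_k)}{e_k}\mid\mathcal H_k\big].
\end{align*}
Sum over $k$ and apply Lemma \ref{lem:bessel} with $u_k=\phi_k\nabla F(q_k)$, for which $\sum_k\|u_k\|^2\le1$. This gives
\[
 \E F(G)\le\E^\gamma[F]+\sqrt\delta\,\|x\|\le\sqrt\delta+o(1),
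\]
since $\E^\gamma[F]\le d^{-1/2}$ by the Gaussian Poincar\'e inequality. Finally $F(x)\ge\rho$ implies $F(G)\ge(\rho-\|G-x\|)_+$. By Lemma \ref{lem:geo} the error is at most $D_*+3\sqrt\delta/r+4\delta/r^2+o(1)$, and the theorem follows because $\sqrt\delta\le r$.
\end{proof}

\section{Classifiers that return only a label}\label{sec:label}

We now drop all regularity of the model. Let $A$ be the set of inputs to which a classifier assigns a different label than it assigns to $x$. An attacker who knows the label of $x$ can test membership in $A$. The classifier is robust at $x$ with radius $\rho$ if $\dist(x,A)\ge\rho$. For all labels but at most one, we have $\gamma(A)\ge1/2$.

\begin{theorem}\label{thm:label}
Let $\rho\in(0,\sqrt2)$, $\alpha\in(0,1)$ and $\lambda,\epsilon>0$. There is an algorithm, running in time polynomial in $d$, with the following property. Let $A\subseteq\R^d$ be any Borel set with $\gamma(A)\ge\alpha$, and let $x$ be admissible with $\dist(x,A)\ge\rho$. Given membership queries to $A$ and a hint of strength $\lambda$ for $x$, the algorithm returns $\hat x$ such that
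\[
 \E\|\hat x-x\|^2\le\D(\rho,\lambda)+\epsilon+o(1).
\]
\end{theorem}

One would like to apply Theorem \ref{thm:grad} to the distance from $A$, but membership queries do not give efficient access to that function. They do give access to Gaussian smoothings of $\mathbf 1_A$. These have Lipschitz constant of order $\sqrt d$, which is far too large. The remedy is to push the walk gently up the gradient as it runs. A probability cannot rise by more than $1$, so the gradients that the walk actually meets are bounded in mean square, independently of $d$.

\begin{proof}
Fix $\eta\in(0,1)$ and put $\kappa=\eta^2$. Take $K$ so large that $\delta\le\min(r^2/2,\alpha\kappa/4)$. We will choose probes for which
\begin{equation}\label{eq:goal}
 \dist(G,A)\le6\eta\qquad\text{with probability }1-o(1).
\end{equation}
Since $(\rho-\|G-x\|)_+\le\min(\rho,\dist(G,A))$, Lemma \ref{lem:geo} then bounds the error by $D_*+18\eta/r+\eta^2/r^2+o(1)$. This proves the theorem when $\eta$ is small.

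\emph{The probes.} Let $N=d^4$. Each round consists of $N$ steps, and we number all steps consecutively by $j=1,\dots,J$, where $J=KN$. In round $k$, use Proposition \ref{prop:split} to divide $w_k$ into vectors $\omega_j$, one for each step of the round. Given $\mathcal H_k$ they are independent with law $\mathcal N(\sqrt{\delta/N}\,e_k,I_d/d)$, and their sum is $\sqrt Nw_k$. Give each of these steps the length $\tau_j=(1-\eta^2)\phi_k^2/N$. For $j\le J+1$ define
\[
 s_j^2=1-\sum_{i<j}\tau_i,\qquad h_j(u)=\Prob[u+s_jg\in A],\quad g\sim\gamma .
\]
Then $s_1=1$ and $s_{J+1}=\eta$. Differentiating the Gaussian density shows that
\begin{equation}\label{eq:hgrad}
 \nabla h_j(u)=\frac d{s_j}\E[\mathbf 1_A(u+s_jg)\,g],\qquad
 \|\nabla h_j\|\le\frac{\sqrt d}\eta,\qquad
 \|\nabla^2h_j\|_{op}\le\frac{2d}{\eta^2}.
\end{equation}
Start from $U_1=0$. At step $j$, estimate $p_j=\nabla h_j(U_j)$ by the average $\hat p_j$ of $N$ fresh samples in \eqref{eq:hgrad}, and set
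\[
 U_{j+1}=U_j+\sqrt{\tau_j}\,\omega_j+\kappa\tau_j\hat p_j .
\]
The probe of round $k$ is $v_k=\sum\tau_j\hat p_j$, the sum being over the steps of that round. In total the algorithm makes $KN^2$ queries.

\emph{An energy inequality.} For a step $j$ in round $k$, put
\[
 b_j=\frac{\sqrt\delta\,e_k}{\sqrt{1-\eta^2}\,\phi_k},\qquad a_j=b_j+\kappa\hat p_j .
\]
Then $U_{j+1}=U_j+\tau_ja_j+\sqrt{\tau_j}\,\tilde g_j$. Here $\tilde g_j\sim\gamma$ is independent of the past, by which we mean $\mathcal H_k$, the vectors $\omega_i$ for $i<j$, and the estimates $\hat p_i$ for $i\le j$. Consequently
\[
 M_j=h_{j+1}(U_{j+1})-h_j(U_j+\tau_ja_j)
\]
is a martingale difference. Define also
\[
 E_j=h_j(U_j+\tau_ja_j)-h_j(U_j)-\tau_j\ip{\hat p_j}{a_j},\qquad
 R=\sum_j(M_j+E_j),\qquad
 \mathcal E=\sum_j\tau_j\|\hat p_j\|^2 .
\]
Since $h_1(0)=\gamma(A)$, telescoping gives
\[
 h_{J+1}(U_{J+1})=\gamma(A)+\kappa\mathcal E+\sum_j\tau_j\ip{\hat p_j}{b_j}+R .
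\]
The sum on the right equals $\sum_k\ip{u_k}{e_k}$ with $u_k=\sqrt\delta\,v_k/(\sqrt{1-\eta^2}\,\phi_k)\in V_{k+1}$. The steps of round $k$ have total length $(1-\eta^2)\phi_k^2$, so $\sum_k\|u_k\|^2\le\delta\mathcal E$ by Cauchy--Schwarz. For large $d$ we have $\|x\|^2\le2$, and Lemma \ref{lem:bessel} bounds the sum in absolute value by $\sqrt{2\delta\mathcal E}\le\kappa\mathcal E/2+\delta/\kappa$. As $\delta/\kappa\le\alpha/4$, we conclude that
\begin{equation}\label{eq:energy}
 1\ \ge\ h_{J+1}(U_{J+1})\ \ge\ \frac{3\alpha}4+\frac\kappa2\mathcal E+R .
\end{equation}

\emph{The remainder is small.} By \eqref{eq:hgrad} we have $\E\|\hat p_j-p_j\|^2\le d^2/(\eta^2N)=O(d^{-2})$ and $\E\|a_j\|^2=O(d)$. Taylor's theorem gives
\[
 |E_j|\le\tau_j\|\hat p_j-p_j\|\,\|a_j\|+\frac d{\eta^2}\tau_j^2\|a_j\|^2 .
\]
Since $\tau_j\le d^{-4}$ and $\sum_j\tau_j\le1$, it follows that $\E\sum_j|E_j|=o(1)$. Taking expectations in \eqref{eq:energy} now shows that $\E\mathcal E\le2/\kappa+o(1)$.

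By the Gaussian Poincar\'e inequality in $\tilde g_j$, we have $\E M_j^2\le(\tau_j/d)\,\E\|\nabla h_{j+1}(U_{j+1})\|^2$. The vector $p_j$ is the average of $\nabla h_{j+1}(U_j+\sqrt{\tau_j}g)$ over $g\sim\gamma$, so
\[
 \|\nabla h_{j+1}(U_{j+1})-p_j\|\le\frac{2d}{\eta^2}\Big(\tau_j\|a_j\|+\sqrt{\tau_j}\,(\|\tilde g_j\|+1)\Big).
\]
The right side has second moment $o(1)$, and $\E\|p_j\|^2\le\E\|\hat p_j\|^2$ because $\hat p_j$ is unbiased. Hence
\[
 \E\Big(\sum_jM_j\Big)^2\le\frac{2\E\mathcal E+o(1)}d=o(1).
\]

\emph{Conclusion.} With probability $1-o(1)$ we have $|R|\le\alpha/4$ and $\|G\|\le2$. Then \eqref{eq:energy} yields both $h_{J+1}(U_{J+1})\ge\alpha/2$ and $\mathcal E\le2/\kappa$. The first bound implies $\dist(U_{J+1},A)\le2\eta$ for large $d$, since $\Prob[\|g\|>2]=o(1)$. Moreover $U_{J+1}=\sqrt{1-\eta^2}\,G+\kappa\sum_j\tau_j\hat p_j$, so the second bound implies
\[
 \|U_{J+1}-G\|\le2\eta^2+\kappa\sqrt{\mathcal E}\le4\eta .
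\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Isoperimetric perspective}\label{sec:iso}

We turn to the general setting of \cite{BS21}. A measure satisfies \emph{$c$-isoperimetry} if every bounded $L$-Lipschitz function deviates from its mean by $t$ or more with probability at most $2e^{-dt^2/(2cL^2)}$. For a distribution $\mu$, let $\mathrm{mmse}_\mu(t)$ be the least mean squared error in estimating $x\sim\mu$ from a hint of strength $t$. A model trained without $x$ cannot improve on this value. Any improvement on the training set is therefore leakage about the sample itself, as opposed to knowledge of $\mu$.

\begin{theorem}\label{thm:iso}
Let $(x_i,y_i)_{i\in[n]}$ be i.i.d.\ in $\R^d\times[-1,1]$, let $\sigma^2=\E[\mathrm{Var}[y|x]]$, and let $\epsilon>0$. Assume that:
\begin{enumerate}
\item The law of $x_i$ is $\mu=\sum_{\ell=1}^m\pi_\ell\mu_\ell$, where each $\mu_\ell$ satisfies $c$-isoperimetry and $m\le\epsilon^2n/16$.
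\item A possibly randomized learner returns an $L$-Lipschitz $f:\R^d\to[-1,1]$ such that
\[
 \E\,\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\epsilon .
\]
\end{enumerate}
Let $x$ be a uniformly chosen training input, and put $\lambda=512L^2/\epsilon^2$. There are estimators $\hat x_t$, which use only the mixture, the function $f$ and a hint of strength $t$ for $x$, such that
\[
 \int_0^\lambda\Big(\mathrm{mmse}_\mu(t)-\E\|\hat x_t-x\|^2\Big)\dd t\ \ge\ \frac1{c\lambda}-\frac{2\log(3m)}d .
\]
\end{theorem}

\begin{proof}
Put $\rho=\epsilon/(8L)$, so that $\lambda=8/\rho^2$. Let $\bar f_\ell=\E^{\mu_\ell}[f]$ and $F_\ell=|f-\bar f_\ell|/L$. Draw the component $\ell_i$ of each $x_i$ from its conditional law given $x_i$, and let $\ell$ be the component of $x$.

We first bound the average margin. Write $\zeta_i=y_i-\E[y_i|x_i]$, and let $\zeta$ be the value belonging to $x$. Expanding the square in the second assumption gives $\E[\zeta f(x)]\ge\epsilon/2$. For each $j$ the variables $\zeta_i\mathbf 1_{\ell_i=j}$ are i.i.d.\ and centered, so
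\[
 \E[\zeta\bar f_\ell]\le\frac1n\sum_{j=1}^m\E\Big|\sum_{i=1}^n\zeta_i\mathbf 1_{\ell_i=j}\Big|
 \le\frac1{\sqrt n}\sum_{j=1}^m\sqrt{\E[\zeta^2\mathbf 1_{\ell=j}]}\le\sigma\sqrt{\frac mn}\le\frac\epsilon4 .
\]
Since $|\zeta|\le2$, we obtain $\E F_\ell(x)\ge\rho$.

Realize the hints as $Y_t/\sqrt t$, where $Y_t=tx+B_t/\sqrt d$ and $B$ is an independent standard Brownian motion. Let $x'$ be a fresh sample from the posterior of the prior $\mu_\ell$ given $Y_\lambda$. Then $\E\|x-x'\|^2$ is twice the Bayes error of estimating $x$ from $(\ell,Y_\lambda)$. This is at most $2\E\|x-Y_\lambda/\lambda\|^2=2/\lambda=\rho^2/4$. Hence
\begin{equation}\label{eq:post}
 \E F_\ell(x')\ge\rho/2 .
\end{equation}

The attacker tilts its prior toward the points where $f$ is atypical. Let
\[
 \beta=\frac{d\rho}{4c},\qquad q_j=\frac{e^{\beta F_j}\mu_j}{Z_j},\qquad q=\sum_j\pi_jq_j,
\]
where $Z_j$ normalizes $q_j$. Integrating the tail bound gives $\E^{\mu_j}[e^{dF_j^2/(4c)}]\le3$. As $\beta F_j\le\beta^2c/d+dF_j^2/(4c)$, we get $Z_j\le3e^{\beta^2c/d}$.

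For a prior $\nu$, let $a_t^\nu$ be its posterior mean given $Y_t$, and let
\[
 \Lambda_t^\nu=\int\exp\Big(d\ip u{Y_t}-\frac{d\,t}2\|u\|^2\Big)\nu(\dd u).
\]
We take $\hat x_t=a_t^q$. Conditionally on $f$ and $x$, It\^o's formula gives
\[
 \log\Lambda_\lambda^\nu=d\int_0^\lambda\ip{a_t^\nu}{\dd Y_t}-\frac d2\int_0^\lambda\|a_t^\nu\|^2\,\dd t .
\]
For $\nu\in\{\mu,q\}$ the integral against $B$ has mean zero. Indeed isoperimetry implies that $\mu$ has a finite second moment, and the density of $q$ with respect to $\mu$ lies between two positive constants. Subtracting the two identities,
\begin{equation}\label{eq:mismatch}
 \E\log\frac{\Lambda_\lambda^q}{\Lambda_\lambda^\mu}=\frac d2\int_0^\lambda\Big(\mathrm{mmse}_\mu(t)-\E\|\hat x_t-x\|^2\Big)\dd t .
\end{equation}
To bound the left side, use $q\ge\pi_\ell q_\ell$ to write
\[
 \log\frac{\Lambda_\lambda^q}{\Lambda_\lambda^\mu}\ge\log\pi_\ell+\log\frac{\Lambda_\lambda^{\mu_\ell}}{\Lambda_\lambda^\mu}+\log\frac{\Lambda_\lambda^{q_\ell}}{\Lambda_\lambda^{\mu_\ell}} .
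\]
The first term has mean at least $-\log m$. The mean of the second is the mutual information $I(\ell;Y_\lambda)\ge0$. The last ratio is the average of $e^{\beta F_\ell(x')}/Z_\ell$ over $x'$. By Jensen's inequality and \eqref{eq:post},
\begin{equation}\label{eq:gain}
 \E\log\frac{\Lambda_\lambda^q}{\Lambda_\lambda^\mu}\ge\frac{\beta\rho}2-\frac{\beta^2c}d-\log(3m)=\frac d{2c\lambda}-\log(3m).
\end{equation}
Together with \eqref{eq:mismatch} this proves the theorem.
\end{proof}

A model that improves the reconstruction of $n$ independent points has to be large. In this way we recover the finite class law of robustness \cite[Theorem 2]{BS21}, in expectation form.

\begin{corollary}
In the setting of Theorem \ref{thm:iso}, if $f$ always belongs to a fixed finite class $\mathcal F$, then
\[
 \log|\mathcal F|\ge n\left(\frac{\epsilon^2d}{1024\,cL^2}-\log(3m)\right).
\]
\end{corollary}

\begin{proof}
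If $f$ were independent of $Y_\lambda$, the ratio $\Lambda_\lambda^q/\Lambda_\lambda^\mu$ would have mean $1$. Condition on the index of $x$ and apply the Donsker--Varadhan and data processing inequalities. This bounds the left side of \eqref{eq:gain} by $\frac1n\sum_iI(f;x_i)$. Since the $x_i$ are independent, the sum is at most $I(f;x_1,\dots,x_n)\le\log|\mathcal F|$.
\end{proof}

The estimator $a_t^q$ may be hard to compute, because the tilt is exponentially large. For strongly log-concave data its linearization is enough.

\begin{proposition}
In Theorem \ref{thm:iso}, suppose that $m=1$, that $\mu$ is $(d/c)$-strongly log-concave, and that $d\ge8c\lambda$. Let $C_t\in\R^d$ be the covariance of $F_1(u)$ and $u$ under the posterior of $\mu$ given $Y_t$. Then $\hat x_t=a_t^\mu+\beta C_t$ satisfies the conclusion of that theorem, with right side $1/(c\lambda)$.
\end{proposition}

This estimator can be approximated to any inverse polynomial accuracy by averaging, using polynomially many values of $f$ and samples from $\mu$ and its posterior.

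\begin{proof}
Let $M_t$ be the posterior mean of $F_1$. By It\^o's formula, $M_\lambda-M_0=d\int_0^\lambda\ip{C_t}{\dd Y_t-a_t^\mu\dd t}$. The posterior is $d(c^{-1}+t)$-strongly log-concave. Its Poincar\'e inequality gives $\|C_t\|\le1/(d(c^{-1}+t))$, and also $M_0\le\sqrt{c/d}\le\rho/8$. With \eqref{eq:post} we get
\[
 \int_0^\lambda\E\ip{C_t}{x-a_t^\mu}\,\dd t\ge\frac{3\rho}{8d},\qquad\int_0^\lambda\|C_t\|^2\,\dd t\le\frac c{d^2}.
\]
The integrated gain is thus at least $3\beta\rho/(4d)-\beta^2c/d^2=\rho^2/(8c)=1/(c\lambda)$.
\end{proof}

\appendix

\section{Optimality of the law of reconstruction}\label{sec:opt}

Here we show that $\D(\rho,\lambda)$ cannot be lowered. The learner blurs each point that it has to memorize, and hides the true point among exponentially many decoys that are consistent with the blurred one. The decoys are numerous enough to defeat the hint, and few enough to stay at distance $\rho$ from a fresh sample.

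\begin{theorem}\label{thm:opt}
Let $\rho\in(0,\sqrt2)$ and $\lambda,\epsilon>0$. Let $x_1,\dots,x_n\sim\gamma$ be independent, with $\log n=o(d)$, and fix any labels $y_i\in\{0,1\}$. There is a randomized learner returning a $(1/\rho)$-Lipschitz $f:\R^d\to[0,1]$ such that:
\begin{enumerate}
\item With probability $1-e^{-\Omega(d)}$, we have $f(x_i)=y_i$ for all $i$, and $\gamma(f\ne0)\le e^{-\Omega(d)}$.
\item For each $i$, every estimator $\hat x$ that depends on $f$, on the other training points, and on a hint of strength $\lambda$ for $x_i$ satisfies $\E\|\hat x-x_i\|^2\ge\D(\rho,\lambda)-\epsilon-o(1)$.
\end{enumerate}
\end{theorem}

The points labeled $1$ have margin at least $\rho-o(1)$, and they lie at distance at least $\rho$ from $A=\{f=0\}$. Since $\D$ is continuous, Theorems \ref{thm:grad} and \ref{thm:label} are both sharp.

\begin{proof}
\emph{Parameters.} The function $\psi(s)=\lambda s^2/(1+\lambda s)$ is increasing. By \eqref{eq:Theta}, it equals $r^2$ at $s_*=D_*+r^2$, and $\D=s_0/(1+\lambda s_0)$ for $s_0=\min(s_*,1)$. Choose $s\in(0,s_0)$ such that $D:=s/(1+\lambda s)\ge\D-\epsilon$. Put $R_0=\frac12\log(1+\lambda s)$. Then $s(1-e^{-2R_0})=\psi(s)<r^2$. We may therefore pick $R_0<R_1<R_2$ and $\tau\in(0,1)$ with
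\[
 1-e^{-2R_2}<\tau^2,\qquad\tau\sqrt s<r .
\]
Finally pick $\theta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
 2(1-\theta)^2-2\theta-2(1+\theta)^2\tau\sqrt s\ \ge\ 2-2r=\rho^2 .
\end{equation}

\emph{The learner.} For each $i$ with $y_i=1$, draw $g_i\sim\gamma$ and set $w_i=(1-s)x_i+\sqrt{s(1-s)}\,g_i$. Given $w_i$, the point $x_i$ has law $\mathcal N(w_i,sI_d/d)$. Draw $N=\lceil e^{R_2d}\rceil$ independent decoys from this law, and let $\mathcal L_i$ be the unordered set formed by $x_i$ and its decoys. Define
\[
 S=\bigcup_{i:\,y_i=1}\big\{u\in\mathcal L_i:\ \|u\|\ge1-\theta,\ \|u-w_i\|\le(1+\theta)\sqrt s\big\},
 \qquad f(u)=\Big(1-\frac{\dist(u,S)}\rho\Big)_+ ,
\]
with $f=0$ if $S$ is empty.

\emph{Interpolation.} With probability $1-e^{-\Omega(d)}$, all points labeled $1$ belong to $S$, and $f$ equals $1$ on them. Let $x'\sim\gamma$ be independent of the lists and of the $w_i$. With probability $1-e^{-\Omega(d)}$ we have $|\|x'\|-1|\le\theta$ and $\ip{x'}{w_i}\le\theta$ for all $i$. The cosine of the angle between $x'$ and a fixed vector exceeds $\tau$ with probability at most $(1-\tau^2)^{(d-1)/2}$. By the choice of $\tau$, a union bound shows that with probability $1-e^{-\Omega(d)}$ this happens for none of the at most $n(N+1)$ vectors $u-w_i$ with $u\in\mathcal L_i$. In that case $\ip{x'}u\le\theta+(1+\theta)^2\tau\sqrt s$ for all $u\in S$, and \eqref{eq:theta} gives $f(x')=0$. Applying this to each point labeled $0$, and to a fresh point together with Markov's inequality, proves the first claim.

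\emph{Reconstruction.} If $y_i=0$ then $f$ is independent of $x_i$, and the error is at least $1/(1+\lambda)\ge\D$. Suppose that $y_i=1$, and drop the index $i$. Everything the estimator sees is a function of $(w,\mathcal L,z)$ and of independent randomness, so we may assume that it is a function of $(w,\mathcal L,z)$.

Given $(w,z)$, the decoys are independent with law $P=\mathcal N(w,sI_d/d)$. Independently of them, $x$ has law $Q=\mathcal N(a,DI_d/d)$, where $a=\E[x|w,z]$. By the law of large numbers,
\[
 \frac1d\log\frac{\dd Q}{\dd P}(x)=R_0+\frac{\|x-w\|^2}{2s}-\frac{\|x-a\|^2}{2D}\longrightarrow R_0
\]
in probability. So the set $T=\{\dd Q/\dd P\le e^{R_1d}\}$ satisfies $Q(T)\to1$ in probability.

Mark $x$ if it lies in $T$, and mark each decoy $u$ independently with probability $e^{-R_1d}\frac{\dd Q}{\dd P}(u)\mathbf 1_T(u)$. Given $(w,z)$, the number $M$ of marked decoys is binomial with mean $Ne^{-R_1d}Q(T)$. Hence $M\to\infty$ in probability.

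Now condition on $(w,z)$, on the event $x\in T$, on $M$, and on the unmarked decoys. The $M+1$ marked points are then i.i.d.\ with law $Q(\cdot\mid T)$. The estimator is a symmetric function of them, so its conditional error equals the expectation of its average squared distance to them. This is at least their expected empirical variance,
\[
 \frac M{M+1}\operatorname{tr}\operatorname{Cov}\big(Q(\cdot\mid T)\big).
\]
Since $\E^Q\|u-a\|^4\le3$ and $Q(T)\to1$, the trace converges to $D$ in probability. Thus $\E\|\hat x-x\|^2\ge D-o(1)$, which proves the second claim.
\end{proof}

\begin{remark}
The decoys need not be stored as trained parameters. For each point, build public independent uniform shifts $c_0,\dots,c_N\in(\R/\mathbb Z)^d$ into the architecture. Let $\Phi$ be the standard normal distribution function, applied coordinatewise. The learner picks a secret uniform index $J$ and stores only $w$ and $b=\Phi(\sqrt{d/s}\,(x-w))+c_J \bmod 1$. The points $w+\sqrt{s/d}\,\Phi^{-1}(b-c_j \bmod 1)$ are distributed as the list $\mathcal L$ in random order, and $b$ is independent of this ordered list and of $(x,w,J)$. Theorem \ref{thm:opt} therefore holds for a model with $2nd$ real parameters, even if the attacker sees all of them and the shifts.
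\end{remark}

\end{document}
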